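# A Short Proof of the Two-Point Upper Bound for Non-Increasing Convex Functions with Convex Marginal Return Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Donohue and Birge showed that two function evaluations suffice to bound $E[f(X)]$ from above when $f$ is non-increasing and convex with convex marginal return functions, and $X$ has bounded independent components. We derive their bound from the monotonicity of one auxiliary function. The proof takes a few lines, uses only the definitions, and does not need independence. We also determine when a weighted sum over finitely many points, increasing from the lowest corner of the domain to the highest, is an upper bound for all such $f$. This validates their three-point refinement when the middle point is the mean. For an arbitrary middle point, that refinement can fail.

**Keywords:** Upper Bound, Convex Function, Supermodularity, Stochastic Programming

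## 1 Introduction

In stochastic programming, one evaluation of a convex function $f$ often means solving an optimization problem, so a useful bound on $E[f(X)]$ must involve few points. The Edmundson–Madansky upper bound [8] uses all $2^n$ corners of a box containing $X$. Maggioni and Spinelli [10] survey the alternatives. Donohue and Birge [4, Theorem 2.1] showed that the lowest and highest corners suffice if $f$ is also non-increasing and has convex marginal return functions. They assume independent components and argue by induction on $n$. Each step applies the Edmundson–Madansky inequality, merges $n-1$ variables into one, and eliminates two of the four resulting corners by comparing their weights.

Other known techniques also give the theorem, once the Edmundson–Madansky inequality has moved the distribution to the corners. The rearrangement inequality of Lorentz [7] and Tchen [14] moves it further onto a chain of corners, and monotonicity then removes the intermediate ones. Long, Qi and Zhang [6] use worst-case distributions for supermodular functions in two-stage problems. Alternatively, one can form the multilinear interpolant of the corner values and show that it is monotone and convex along the diagonal, as in Călinescu, Chekuri, Pál and Vondrák [3].

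The shortest earlier argument we know, and the closest to ours, is the chain rule proof of Shearer's lemma by Llewellyn and Radhakrishnan [12]. Madiman and Tetali [9, Corollary I] give it for submodular set functions, which covers the case where $X$ takes values in the corners. It orders the coordinates, expands each function value as a sum of increments, compares increments, interchanges two sums, and reassembles the result. The increments form the marginal vectors of Shapley [13], which Branzei, Dimitrov and Tijs [1] extend to functions on the whole cube.

The proof below observes that, on the unit cube,
$$y\longmapsto E[f(X_1y_1,\ldots,X_ny_n)]-\Big(\min_j E[X_j]\Big)f(y)$$
is non-increasing. Comparing its values at the two extreme corners gives the theorem. The comparison of increments is the one used in the chain rule proof, and coordinatewise scaling is a familiar device (see Buchbinder and Feldman [2, Lemma 2.2]). Our contribution is the choice of this auxiliary function, which we have not seen used for the bound. With it, a single increment has to be estimated. There is no reduction to corners, no interpolant or rearrangement, and no sum to expand and reassemble.

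## 2 Development of the Upper Bound

Let $X$ be a random vector with values in the box $B=\prod_{i=1}^n[x_i^L,x_i^H]$, where $x_i^L<x_i^H$. Its components may be dependent. Put
$$p_i^L\equiv\frac{x_i^H-E[X_i]}{x_i^H-x_i^L}.$$
Inequalities between vectors are coordinatewise, and $e_j$ is the $j$th unit vector. On a box, monotonicity in each variable is the same as monotonicity in the coordinatewise order.

**Definition:** A function $f:B\to\mathbb R$ has *convex marginal return functions* if, for every $j$ and $\delta\ge0$, the increment $f(x+\delta e_j)-f(x)$ is non-decreasing in each variable $x_i$. That is,
$$f(x+\delta e_j)-f(x)\le f(y+\delta e_j)-f(y)\qquad\text{for }x\le y,\tag{1}$$
whenever the four points lie in $B$.

This is the condition of [4], imposed on all pairs $(i,j)$. For convex $f$ the case $i=j$ is automatic.

Call $f$ *admissible* if it is non-increasing, convex, and satisfies (1). Such a function lies between $f(x^H)$ and $f(x^L)$. It is continuous on the relative interior of each face of $B$, hence Borel measurable, so all expectations below exist.

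**Theorem 2.1** (Donohue and Birge, for independent components) *Let $X$ take values in $B$ and let $f$ be admissible. With $p^L\equiv\max_i p_i^L$ and $p^H\equiv1-p^L$,*
$$E[f(X)]\le p^Lf(x^L)+p^Hf(x^H).\tag{2}$$

**Proof:** Shift and rescale the coordinates so that $B=[0,1]^n$. Then $p^H=\min_jE[X_j]$. For $y\in B$, write $Xy=(X_1y_1,\ldots,X_ny_n)$ and
$$h(y)\equiv E[f(Xy)]-p^Hf(y).$$
Let $0\le\delta\le1-y_j$. By (1), since $Xy\le y$, and then by convexity,
$$f(Xy+X_j\delta e_j)-f(Xy)\;\le\;f(y+X_j\delta e_j)-f(y)\;\le\;X_j\,\big[f(y+\delta e_j)-f(y)\big].\tag{3}$$
The bracket is a non-positive constant and $E[X_j]\ge p^H$, so taking expectations gives $h(y+\delta e_j)\le h(y)$. Thus $h$ is non-increasing, and
$$E[f(X)]-p^Hf(\mathbf 1)=h(\mathbf 1)\le h(\mathbf 0)=p^Lf(\mathbf 0).\qquad\square$$

This completes the proof of the main theorem. The rest of the section concerns bounds that use additional points.

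Fix points $x^L=x^0,x^1,\ldots,x^K=x^H$, strictly increasing in every coordinate, and weights $w_0,\ldots,w_K\ge0$ with sum one. Let $Y$ equal $x^k$ with probability $w_k$. Writing $\wedge$ for the coordinatewise minimum, set
$$D_j^k\equiv E[X_j\wedge x_j^k]-E[Y_j\wedge x_j^k],$$
so that $D_j^0=0$. The following criterion is of a kind familiar in the theory of directionally convex orders (see Müller and Stoyan [11]). We prove it directly from the two inequalities used in (3).

**Theorem 2.2** *For $X$, $x^k$ and $w_k$ as above, the bound*
$$E[f(X)]\le\sum_{k=0}^Kw_kf(x^k)\tag{4}$$
*holds for every admissible $f$ if and only if $D_j^k\ge0$ for all $j$ and $k$.*

**Proof:** For necessity, apply (4) to the admissible function $f(x)=-(x_j\wedge x_j^k)$.

For sufficiency, let $g(y)\equiv E[f(X\wedge y)]-E[f(Y\wedge y)]$. Then $g(x^L)=0$, and (4) says that $g(x^H)\le0$. For $k=1,\ldots,K$, move $y$ from $x^{k-1}$ to $x^k$ one coordinate at a time.

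Consider the step from $y$ to $y'=y+\delta e_j$ that raises $y_j$ from $x_j^{k-1}$ to $x_j^k$. Its slope is $s_j^k\equiv[f(y')-f(y)]/\delta\le0$. For $x\in B$ we have $x\wedge y'=(x\wedge y)+te_j$, where
$$t=(x_j\wedge x_j^k)-(x_j\wedge x_j^{k-1})\in[0,\delta].$$
By (1) and convexity,
$$f(x\wedge y')-f(x\wedge y)\le f(y+te_j)-f(y)\le s_j^k\,t.$$
Equality holds throughout at each $x=x^m$. Indeed, if $m<k$ then $t=0$, and if $m\ge k$ then $x\wedge y=y$ and $t=\delta$. Substituting $X$ and $Y$ for $x$ therefore gives
$$g(y')-g(y)\le s_j^k\,(D_j^k-D_j^{k-1}).$$
Adding all the steps, with $s_j^{K+1}\equiv0$,
$$g(x^H)\le\sum_{j=1}^n\sum_{k=1}^K(s_j^k-s_j^{k+1})\,D_j^k.$$

It remains to check that $s_j^k\le s_j^{k+1}$. This is clear for $k=K$. For $k<K$, convexity bounds $s_j^k$ by the slope of $f$ from $y'$ to $y'+(x_j^{k+1}-x_j^k)e_j$. That slope is at most $s_j^{k+1}$ by (1), since the next step in coordinate $j$ starts at a point $\ge y'$. $\square$

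A valid choice of weights is always available, so each refinement costs one further evaluation of $f$.

**Corollary 2.1** *Let $q_0=1$, $q_{K+1}=0$, and*
$$q_k\equiv\min_j\frac{E[X_j\wedge x_j^k]-E[X_j\wedge x_j^{k-1}]}{x_j^k-x_j^{k-1}},\qquad k=1,\ldots,K.$$
*Then (4) holds for every admissible $f$ with $w_k=q_k-q_{k+1}$.*

**Proof:** The ratio is the average of $P(X_j>t)$ over $x_j^{k-1}\le t\le x_j^k$. Hence $1\ge q_1\ge\cdots\ge q_K\ge0$, and the $w_k$ are non-negative with sum one. Since
$$E[Y_j\wedge x_j^k]-E[Y_j\wedge x_j^{k-1}]=q_k(x_j^k-x_j^{k-1}),$$
we have $D_j^k\ge D_j^{k-1}\ge\cdots\ge D_j^0=0$. $\square$

The three-point refinement in [4, Theorem 2.2] uses different weights. Take $K=2$ and $x^1=x^M$, and suppose that no $X_j$ equals $x_j^M$ almost surely. The one-dimensional weights of Huang, Ziemba and Ben-Tal [5] are
$$\pi_j^L\equiv\frac{E[(x_j^M-X_j)^+]}{x_j^M-x_j^L},\qquad \pi_j^H\equiv\frac{E[(X_j-x_j^M)^+]}{x_j^H-x_j^M},\qquad \pi_j^M\equiv1-\pi_j^L-\pi_j^H.$$
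They define a distribution on $\{x_j^L,x_j^M,x_j^H\}$ with mean $E[X_j]$. Put $r_j\equiv\pi_j^L/(1-\pi_j^M)$, $r\equiv\max_jr_j$ and $p^M\equiv\min_j\pi_j^M$. The resulting Donohue–Birge weights are
$$w_0=r(1-p^M),\qquad w_1=p^M,\qquad w_2=(1-r)(1-p^M).\tag{5}$$

**Corollary 2.2** *With the weights (5), the bound (4) holds for every admissible $f$ if and only if*
$$w_0x^L+w_1x^M+w_2x^H\le E[X].\tag{6}$$
*Condition (6) is satisfied whenever $x^M\ge E[X]$.*

**Proof:** Since $w_0\ge r_j(1-\pi_j^M)=\pi_j^L$, we always have $D_j^1=(w_0-\pi_j^L)(x_j^M-x_j^L)\ge0$. The remaining conditions $D_j^2\ge0$ are exactly (6).

Now suppose $x^M\ge E[X]$, and let $d_j\equiv x_j^M-r_jx_j^L-(1-r_j)x_j^H$. Then $x_j^M-E[X_j]=(1-\pi_j^M)d_j$, so $d_j\ge0$. Using $r\ge r_j$ and then $p^M\le\pi_j^M$,
$$x_j^M-E[Y_j]\ge(1-p^M)d_j\ge(1-\pi_j^M)d_j=x_j^M-E[X_j],$$
which is (6). $\square$

The statement in [4] allows $r_j$ to be computed from any distribution on the three points that has mean $E[X_j]$. When $x^M=E[X]$, every choice for which $r_j$ is defined gives $r_j=p_j^L$, so Corollary 2.2 covers them all. For other middle points, Theorem 2.2 decides each choice.

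## 3 Example Functions

The first example shows that (2) can hold with equality. The second shows that the restriction (6) is needed. In both, $B$ is the unit cube.

**Example #1:** $f(x)=(1-x_1-\cdots-x_n)^+$.

This is a non-increasing convex function of the sum of the coordinates, so it is admissible. Theorem 2.1 gives
$$E[f(X)]\le1-\min_jE[X_j]$$
under any dependence among the components. Equality holds when all the components equal the same Bernoulli variable.

**Example #2:** $f(x_1,x_2)=-x_1$, with $x^M=(\tfrac14,\tfrac14)$.

Let $X_1$ be uniform on $[0,1]$. Independently, let $X_2$ equal $0$ with probability $\tfrac18$, equal $1$ with probability $\tfrac38$, and be uniform on $[0,1]$ otherwise. Then
$$(\pi_1^L,\pi_1^M,\pi_1^H)=\left(\tfrac18,\tfrac12,\tfrac38\right),\qquad(\pi_2^L,\pi_2^M,\pi_2^H)=\left(\tfrac3{16},\tfrac14,\tfrac9{16}\right).$$
Thus $r=p^M=\tfrac14$, and the weights (5) are $(\tfrac3{16},\tfrac14,\tfrac9{16})$. All the hypotheses of [4, Theorem 2.2] hold, but
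$$\tfrac3{16}f(x^L)+\tfrac14f(x^M)+\tfrac9{16}f(x^H)=-\tfrac58<-\tfrac12=E[f(X)].$$
The three-point bound, as stated in the technical report, is therefore false for an unrestricted middle point. On the same three points, Corollary 2.1 gives the weights $(\tfrac3{16},\tfrac7{16},\tfrac38)$ and the valid upper bound $-\tfrac{31}{64}$.

## 4 Conclusion

For a non-increasing convex function with convex marginal return functions on a box, the two-point bound is the inequality $h(\mathbf 1)\le h(\mathbf 0)$ for a non-increasing function $h$. Each of the three assumptions on $f$ is used once to check that monotonicity, and independence is never used. The same estimate on increments identifies the valid bounds on any finite, strictly increasing sequence of points joining the two extreme corners. In particular, it gives the exact condition under which the three-point weights of Donohue and Birge work for the whole class.
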